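# ORACLE RATES FOR EVERY SUPPORT, UP TO LOGARITHMS: SPECTRAL-NORM COVARIANCE ESTIMATION UNDER A JOINT FOURTH MOMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how well a covariance matrix $\Sigma$ can be estimated in spectral norm from $N$ heavy-tailed samples when its support $S$ is known. We assume zero mean, $\|\Sigma\|\le1$, and the joint fourth-moment bound $\mathrm E[x_j^2\|x\|_\infty^2]\le\sigma^2$ with $\sigma\ge1$. For every support, the minimax error is $\min\{1,\sigma\kappa(S)/\sqrt N\}$ up to logarithmic factors, where $\kappa(S)$ is the smallest spectral norm of a symmetric matrix equal to one on $S$. The estimator attaining this rate uses the products $x_ix_j$ whose means are known to be zero, and it runs over any connected network. On expander supports of degree $k$, its error scales as $\sqrt k$, while that of the entrywise Huber fit on the true support scales as $k$. The result is a case of a general theorem: under the same assumptions, robust tapering is minimax up to logarithms over every class defined by spectral bounds on masked versions of $\Sigma$. Under marginal fourth moments alone, we show that the rate on expander supports is $k^{3/4}/\sqrt N$, up to $\sqrt{\log d}$ in dimension $d$, once $N\ge k^3$.

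## 1 INTRODUCTION

Sparsity makes it possible to estimate a $d\times d$ covariance matrix from $N\ll d$ samples. The usual benchmark for a sparse estimator is the *oracle rate*, the error attainable when the support is given in advance.

Our starting point is Anonymous (n.d.), which combines an entrywise Huber loss, a log-determinant barrier and a non-convex penalty for heavy-tailed data held by a network. Under marginal moment bounds and a minimum signal condition, it obtains the Frobenius error $\sqrt{s/N}$ for a matrix with $s$ nonzero entries. Since $s\ge d$, this bound does not vanish when $N\ll d$. The spectral error can still vanish in that regime, and it controls every quadratic form, including portfolio variances. This raises the question of the oracle rate in spectral norm.

Suppose each row has at most $k$ nonzero entries. For Gaussian data with bounded spectrum, the oracle rate is $\sqrt{k/N}$ up to logarithms, whatever the shape of the support. For heavy-tailed data, entrywise robust methods give $k\sqrt{\log d/N}$. We show that neither expression is the general answer. Our contributions are the following.

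- **The oracle rate of every support.** For $\|\Sigma\|\le1$ and a joint fourth moment (Assumption 2), the rate is determined up to logarithms by a semidefinite program $\kappa(S)$, which ranges from $\sqrt k$ to $k$ (Corollary 1).
- **A general minimax theorem.** Under the same assumptions, the risk over any class defined by mask constraints equals, up to logarithms, the modulus of continuity of the spectral norm with respect to the factorization norm $\gamma_2$ (Theorem 2).
- **An estimator that improves on the usual oracle.** The entrywise Huber fit on the true support loses a factor of about $\sqrt k$ on expanders (Proposition 1). A decentralized estimator removes this loss under Assumption 2. Under a minimum signal condition, it does not need to know the support (Corollary 2).
- **Marginal moments.** With only $p\ge4$ marginal moments, the same estimator achieves $k^{1/2+1/p}\sqrt{\log d/N}$ on expanders. For $p=4$ and $N\ge k^3$, the exponent $3/4$ is optimal (Theorem 3).

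## 2 RELATED WORK

**Estimation with known structure.** Levina & Vershynin (2012) analyze masked sample covariance matrices for Gaussian data. Chen et al. (2012) sharpen and extend the analysis, using fourth moments of all one-dimensional projections. We borrow their representation of a masked sample as $D_xKD_x$, where $D_x=\mathrm{diag}(x)$. Banding and tapering are studied by Bickel & Levina (2008) and Cai et al. (2010). In fixed dimension, known zeros are already understood to improve efficiency (Chaudhuri et al., 2007).

**Heavy tails.** Entrywise robust estimates followed by thresholding give $k\sqrt{\log d/N}$ (Avella-Medina et al., 2018; Ke et al., 2019). This matches the Gaussian minimax rate for unknown supports with arbitrarily weak entries (Cai & Zhou, 2012). Truncating the eigenvalues of each sample is due to Minsker (2018), and Ke et al. (2019) use its Huber version. Mendelson & Zhivotovskiy (2020) obtain nearly Gaussian rates under $L_4$–$L_2$ equivalence in every direction, which we do not assume. We know of no earlier support-by-support characterization under our moment conditions.

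**Moduli of continuity and graph parameters.** Donoho & Liu (1991) relate the risk for a scalar linear functional to a modulus of continuity. Juditsky & Nemirovski (2018) prove near-optimality of linear estimates for a broad family of constraints in Gaussian noise. Theorem 2 is in this spirit. The parameter $\kappa$ is a two-sided relative of the theta function of Lovász (1979). Apart from the treatment of the diagonal, it is the biclique bound of Haemers (2001).

## 3 PROBLEM FORMULATION

Let $x\in\mathbb R^d$, $d\ge2$, have mean zero and covariance $\Sigma$. Each of $m$ agents holds $n$ independent copies of $x$, and $N=mn$. We write $\|\cdot\|$ for the spectral norm, $\circ$ for the entrywise product and $J$ for the all-ones matrix. Throughout, $\sigma\ge1$.

**Assumption 1** (Network). *Agents average through a symmetric doubly stochastic matrix $W$ that respects the network and has $\rho=\|W-\frac1m\mathbf 1\mathbf 1^\top\|<1$.*

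We use two alternative moment conditions.

**Assumption 2** (Joint fourth moment). *$\mathrm E[x_j^2\|x\|_\infty^2]\le\sigma^2$ for all $j$.*

**Assumption 3** (Marginal moments). *For some $p\ge4$, $\mathrm E|x_j|^p\le\sigma^{p/2}$ for all $j$.*

Anonymous (n.d.) uses Assumption 3 with $p>4$. Assumption 2 implies Assumption 3 with $p=4$. It holds with $\sigma^2=O(\log d)$ for $x=\phi z$, where $z$ has sub-Gaussian marginals with arbitrary dependence and $\phi$ is an independent scale with bounded fourth moment. This covers the three distributions simulated in that paper.

**Definition 1** (Mask class). Let $\mathcal M$ be any set of symmetric matrices that contains $J$ and whose members have diagonal entries in $[-1,1]$. Its mask class is
$$\mathcal D=\{\Delta=\Delta^\top:\ \|M\circ\Delta\|\le1\text{ for all }M\in\mathcal M\}.$$

The mask $J$ imposes $\|\Delta\|\le1$. Masks supported on one symmetric pair impose arbitrary bounds on off-diagonal entries, including zeros. A *support* is a symmetric set $S$ of index pairs containing the diagonal. It defines the mask class
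$$\mathcal D_S=\{\Delta=\Delta^\top:\ \mathrm{supp}(\Delta)\subseteq S,\ \|\Delta\|\le1\}.$$

We study the minimax risk
$$R(\mathcal D)=\inf_{\widehat\Sigma}\ \sup\ \mathrm E\|\widehat\Sigma-\Sigma\|.$$
The supremum is over zero-mean laws satisfying Assumption 2 with $\Sigma\in\mathcal D$. The infimum is over all estimators using the pooled data.

**Definition 2.** Let $\gamma_2(\Delta)$ be the minimum of $\max_i\|u_i\|_2\max_j\|v_j\|_2$ over factorizations $\Delta_{ij}=\langle u_i,v_j\rangle$. The modulus of $\mathcal D$ and the completion norm of $S$ are
$$\omega(\lambda)=\max\{\|\Delta\|:\Delta\in\mathcal D,\ \gamma_2(\Delta)\le\lambda\},$$
$$\kappa(S)=\min\{\|K\|:K=K^\top,\ K_{ij}=1\text{ for }(i,j)\in S\}.$$

Rescaling shows that $\omega(t\lambda)\le t\,\omega(\lambda)$ for $t\ge1$.

## 4 WARM-UP: THE ENTRYWISE ORACLE

Let $\psi_a(y)=\mathrm{sign}(y)\min\{|y|,a\}$ be the Huber score. Non-convex penalties are designed to imitate the unpenalized fit on the true support. For the entrywise Huber loss, this fit $\widehat H$ is zero off $S$ and solves
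$$\sum_{\ell=1}^N\psi_a\big(x_i^{(\ell)}x_j^{(\ell)}-\widehat H_{ij}\big)=0,\qquad(i,j)\in S.$$
Let $A$ be the adjacency matrix of the off-diagonal part of $S$.

**Proposition 1.** *For every support $S$, every $N\ge4$ and every $a\ge1$, some law satisfying Assumption 2 with $\sigma=1$ and $\Sigma\in\mathcal D_S$ has*
$$\mathrm E\|\widehat H-\Sigma\|\ge c\|A\|/\sqrt N .$$

On a $k$-regular support this is $ck/\sqrt N$. The cause is that a single large sample moves all entries coherently.

## 5 ROBUST TAPERING OVER NETWORKS

If $K$ equals one on $S$, then $K\circ xx^\top$ is unbiased for $\Sigma$, whatever the other entries of $K$ are. Its norm is at most $\|K\|\,\|x\|_\infty^2$. The free entries can therefore be chosen to limit the effect of every sample. In a general mask class, $K$ also trades bias for variance.

---
**Algorithm 1** Robust Tapering over Networks

**given** a symmetric matrix $K$, a level $a$, a number of rounds $T$, and a closed convex set $\mathcal K$ containing $\Sigma$

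1. Agent $v$ averages $\psi_a(K\circ xx^\top)$ over its samples, applying $\psi_a$ to eigenvalues, to obtain $X_v^{(0)}$. (Local truncation)
2. For $t<T$, it sets $X_v^{(t+1)}=\sum_{v'}W_{vv'}X_{v'}^{(t)}$. (Averaging)

**return** $\widehat\Sigma_v\in\arg\min_{X\in\mathcal K}\|X-X_v^{(T)}\|$.

---

For a known support, take $\mathcal K$ to be the positive semidefinite matrices supported on $S$. Computing the matrix attaining $\kappa(S)$ and computing the final projection are then both semidefinite programs.

Let $K^{\rm abs}$ be the entrywise absolute value of $K$. Define
$$\nu(K)=\begin{cases}\|K\|&\text{under Assumption 2},\\ \|K\|^{1-2/p}\,\|K^{\rm abs}\|^{2/p}&\text{under Assumption 3}.\end{cases}$$

**Theorem 1** (Error of Algorithm 1). *Suppose Assumption 1 holds, together with Assumption 2 or 3. Let $u=\log(2d^2)$, $a=\sigma\nu(K)\sqrt{N/u}$ and $T\ge\log(N\sqrt m)/(1-\rho)$. Then*
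$$\max_v\|\widehat\Sigma_v-\Sigma\|\le2\|(J-K)\circ\Sigma\|+10\,\sigma\nu(K)\sqrt{u/N},$$
*both with probability at least $1-1/d$ and in expectation. No bound on $\|\Sigma\|$ is needed.*

## 6 STATISTICAL GUARANTEE

Our main result says that, up to logarithms, no estimator improves on Algorithm 1.

**Theorem 2** (Minimax risk of every mask class). *Let $\mathcal D$ be a mask class whose members have at most $k\le d$ nonzero entries per row. Under Assumption 2, for all $N\ge1$,*
$$\frac{c}{\log(2k)}\ \omega\!\left(\frac\sigma{\sqrt N}\right)\ \le\ R(\mathcal D)\ \le\ C\sqrt{\log(2d)}\ \omega\!\left(\frac\sigma{\sqrt N}\right),$$
*with universal constants $c,C>0$. Under Assumption 1, Algorithm 1 attains the upper bound with a matrix $K$ that does not depend on the data.*

**Corollary 1** (Oracle rate). *For every support $S$ with at most $k$ entries per row, under Assumption 2,*
$$\frac{c}{\log(2k)}\min\left\{1,\frac{\sigma\kappa(S)}{\sqrt N}\right\}\le R(\mathcal D_S)\le C\min\left\{1,\sigma\kappa(S)\sqrt{\frac{\log(2d)}N}\right\}.$$

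A minimum signal condition, as in Anonymous (n.d.), removes the need to know $S$.

**Corollary 2** (Unknown support). *Suppose Assumption 1 holds, together with Assumption 2 or 3. Suppose every nonzero off-diagonal entry of $\Sigma$ exceeds $10\sigma\sqrt{\log(2d^3)/N}$ in absolute value. Let $S$ be the support of $\Sigma$, including the diagonal.*

*After $T$ additional averaging rounds, all agents recover $S$ with probability at least $1-1/d$. With probability at least $1-2/d$, the bound of Theorem 1 then holds for any fixed rule that selects $K$ from $S$. In particular, under Assumption 2 the agents obtain positive semidefinite estimates supported on $S$ with error at most*
$$10\,\sigma\kappa(S)\sqrt{\log(2d^2)/N}.$$

**Marginal moments.** Call $S$ an *expander support of degree $k$* if its graph is $k$-regular, $1\le k\le d/2$, and $\|A-\frac kdJ\|\le C_0\sqrt k$. Non-bipartite Ramanujan graphs are examples. So are random regular graphs of fixed degree $k\ge3$, with high probability (Friedman, 2008).

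**Theorem 3** (Expanders under marginal moments). *Let $S$ be an expander support of degree $k$.*

*(a) If Assumptions 1 and 3 hold and $\Sigma$ is supported on $S$, Algorithm 1 with a suitable $K$ has expected error at most $C\sigma k^{1/2+1/p}\sqrt{\log(2d)/N}$. Here $C$ depends only on $C_0$.*

*(b) Let $p=4$, $\sigma=1$ and $N\ge k^3$. Every estimator has expected error at least $k^{3/4}/(128\sqrt N)$ for some law satisfying Assumption 3 with $\Sigma\in\mathcal D_S$.*

## 7 EXAMPLES

If the longest row of $S$ has $k$ entries, then $\sqrt k\le\kappa(S)\le\|I+A\|\le k$. If $S$ contains a $d_1\times d_2$ rectangle, then $\kappa(S)\ge\sqrt{d_1d_2}$. Hence bands and blocks have $\kappa\asymp k$. For them, the choice $K=I+A$ is also nearly optimal under marginal fourth moments.

For an expander support, the matrix
$$K=\frac{I+A-(k/d)J}{1-k/d}\tag{1}$$
equals one on $S$. It satisfies $\|K\|\le2+2C_0\sqrt k$ and, by its row sums, $\|K^{\rm abs}\|\le2k+1$. Hence $\kappa\asymp\sqrt k$.

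The table gives the coefficient of $N^{-1/2}$, up to logarithms, for $\sigma=1$ and $N\ge k^3$. The last two columns are minimax rates.

| Support | Entrywise Huber, at least | Joint fourth moment | Marginal fourth moments |
|---|---|---|---|
| Band or blocks of width $k$ | $k$ | $k$ | $k$ |
| Expander of degree $k$ | $k$ | $k^{1/2}$ | $k^{3/4}$ |

In particular, Assumption 2 cannot be replaced by marginal fourth moments in Corollary 1.

Theorem 2 also covers decay conditions. Fix $\alpha>0$ and consider the class with $\|\Sigma\|\le1$ and $|\Sigma_{ij}|\le|i-j|^{-\alpha-1}$ for $i\ne j$. For $\lambda\le1$, put $h=\lfloor\lambda^{-1/(\alpha+1)}\rfloor$ and suppose $h\le d$.

- An $h\times h$ diagonal block with all entries $\lambda$ shows that $\omega(\lambda)\ge\lambda h$.
- The taper $K_{ij}=1\{|i-j|<h\}$ has norm at most $2h$ and bias $O(h^{-\alpha})$.

For $\sigma=1$ and $d\ge N^{1/(2\alpha+2)}$, the rate is therefore $N^{-\alpha/(2\alpha+2)}$ up to logarithms, under either fourth-moment condition. This is the exponent of Bickel & Levina (2008). The better exponent $\alpha/(2\alpha+1)$ that Cai et al. (2010) obtain for light tails is unattainable here.

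## 8 CONCLUSION

Under a joint fourth moment and a bounded spectrum, one semidefinite program gives the spectral-norm oracle rate of every support, up to logarithms. The rate can be polynomially smaller than the error of the entrywise Huber oracle. Under the same assumptions, robust tapering is nearly minimax over every mask class and needs only network averaging.

## A NOTATION AND CITED FACTS

We write $\|\cdot\|_*$ for the nuclear norm, $|Z|=(Z^2)^{1/2}$, $D_w=\mathrm{diag}(w)$, and $\mathrm{off}(Z)$ for the off-diagonal part of $Z$. Inverses of diagonal matrices are pseudoinverses. We use four known facts.

**(F1) Schur's inequalities.** We have $\|K\circ\Delta\|\le\gamma_2(\Delta)\|K\|$ and $\gamma_2(\Delta)\le\|\Delta\|$. A correlation matrix has $\gamma_2=1$. Directly from the definition, a $d_1\times d_2$ submatrix $B$ of $\Delta$ satisfies $\|B\|_*\le\gamma_2(\Delta)\sqrt{d_1d_2}$.

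**(F2) The arcsine identity.** Standard Gaussians with correlation $t$ have $\mathrm E[\mathrm{sign}(g)\,\mathrm{sign}(g')]=\frac2\pi\arcsin t$.

**(F3) Matrix Bernstein** (Tropp, 2015, Theorem 6.1.1). Let $Z_\ell$ be i.i.d. centered symmetric $d\times d$ matrices with $\|Z_\ell\|\le b$ and $\|\mathrm EZ_\ell^2\|\le V$. For $u\ge\log(2d)$,
$$\Big\|\frac1N\sum_\ell Z_\ell\Big\|\le\sqrt{\frac{2Vu}N}+\frac{2bu}{3N},$$
both with probability at least $1-2de^{-u}$ and in expectation.

**(F4) Paving** (Marcus et al., 2015, Corollary 1.5). Suppose $\sum_iu_iu_i^\top=I$ and $\|u_i\|_2^2\le\delta$. For every integer $r\ge1$, the vectors split into $r$ groups, each with $\|\sum u_iu_i^\top\|\le(r^{-1/2}+\delta^{1/2})^2$.

Adding short vectors extends (F4) to sums $\preceq I$. Applied to Gram vectors, it partitions a correlation matrix of norm at most $\alpha$ into $r$ principal blocks of norm at most $(\sqrt{\alpha/r}+1)^2$.

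## B PROOFS OF MAIN THEORETICAL RESULTS

### B.1 PROOF OF PROPOSITION 1

Both laws below have diagonal covariance of norm at most one and satisfy Assumption 2 with $\sigma=1$. Since $\|\mathrm{off}(\widehat H)\|\le2\|\widehat H-\Sigma\|$, it suffices to bound $\mathrm{off}(\widehat H)$ from below.

*Case $a>\sqrt N$.* With probability $1/N$, let $x=N^{1/4}z$ for a uniform sign vector $z$. Otherwise let $x=0$. With probability at least $1/e$, exactly one sample is nonzero. On that event $\widehat H$ agrees with the sample covariance on $S$, so $\mathrm{off}(\widehat H)=D_zAD_z/\sqrt N$.

*Case $1\le a\le\sqrt N$.* Let $z$ have independent coordinates equal to $1$ with probability $1/3$ and $-1/2$ otherwise. With probability $q=1/(64a^2)$, let $x=\sqrt{8a}\,z$. Otherwise let $x=0$.

Every nonzero product has magnitude at least $2a$. For $i\ne j$, its sign has mean $1/9$. Let $N'$ count the nonzero samples. If $N'<N/2$, the unique solution of the Huber equation is
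$$\widehat H_{ij}=\frac a{N-N'}\sum_\ell\mathrm{sign}\big(x_i^{(\ell)}x_j^{(\ell)}\big).$$
On this event, $\mathrm E[\mathrm{off}(\widehat H)\mid N']=\frac{aN'}{9(N-N')}A$. By Markov's inequality and $N\ge4$,
$$\mathrm E[N'1\{N'<N/2\}]=Nq\,\mathrm P\{\mathrm{Bin}(N-1,q)<N/2-1\}\ge Nq/2.$$
Jensen's inequality gives $\mathrm E\|\mathrm{off}(\widehat H)\|\ge aq\|A\|/18\ge c\|A\|/\sqrt N$. ∎

### B.2 PROOF OF THEOREM 1

Put $Y=K\circ xx^\top=D_xKD_x$ and $V=\sigma^2\nu(K)^2$. We may assume $K\ne0$. We first show that $\|\mathrm EY^2\|\le V$.

Under Assumption 2, this follows from $Y^2\preceq\|K\|^2\|x\|_\infty^2D_x^2$.

Under Assumption 3, define $p'\in(2,4]$ by $1/p'=1/2-1/p$. Let $K$ act on $d$-tuples of random variables. Its norm is $\|K\|$ on $\ell_2(L^2)$ and at most $\|K^{\rm abs}\|$ on $\ell_2(L^\infty)$. The Riesz–Thorin theorem for mixed norms (Benedek & Panzone, 1961) bounds its norm on $\ell_2(L^{p'})$ by
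$$\|K\|^{2/p'}\|K^{\rm abs}\|^{1-2/p'}=\nu(K).$$
For a unit vector $w$, Hölder's inequality and $p'\le p$ give
$$\mathrm E\|Yw\|_2^2\le\sum_j\|x_j\|_{L^p}^2\Big\|\sum_iK_{ji}w_ix_i\Big\|_{L^{p'}}^2\le\sigma\,\nu(K)^2\sum_iw_i^2\|x_i\|_{L^{p'}}^2\le V.$$

Since $|y-\psi_a(y)|\le y^2/a$, we have $\pm(Y-\psi_a(Y))\preceq Y^2/a$. The truncation bias is therefore at most $V/a=\sqrt{Vu/N}$.

Also $\psi_a(Y)^2\preceq Y^2$. By (F3) with $b=2a$, the pooled mean $\bar X$ of $\psi_a(Y)$ satisfies
$$\|\bar X-K\circ\Sigma\|\le(1+\sqrt2+4/3)\sqrt{Vu/N}\le4\sqrt{Vu/N},$$
with probability at least $1-1/d$ and in expectation.

Each row of $W^T-\frac1m\mathbf 1\mathbf 1^\top$, where $W^T$ is the $T$-th power, has $\ell_1$ norm at most $\sqrt m\rho^T\le1/N$. Hence $\|X_v^{(T)}-\bar X\|\le a/N\le\sqrt{Vu/N}$. Adding the taper bias and noting that projection onto $\mathcal K\ni\Sigma$ at most doubles the error completes the proof. ∎

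### B.3 PROOF OF THEOREM 2

The proof has four parts:

1. Duality identifies the error of the best taper with $\omega$.
2. A testing lemma turns rare perturbations into lower bounds.
3. We extract a well-factorized rectangle from the matrix attaining $\omega$.
4. We realize that rectangle by a rare perturbation.

#### B.3.1 Duality and the upper bound

Let $b(K)=\max_{\Delta\in\mathcal D}\|(J-K)\circ\Delta\|$.

**Lemma 1.** *For every $\lambda>0$,* $\ \omega(\lambda)\le\min_K\{\lambda\|K\|+b(K)\}\le2\omega(\lambda)$.

*Proof.* The first inequality follows from $\Delta=K\circ\Delta+(J-K)\circ\Delta$ and (F1).

For the second, let $\mathcal Z=\{D_v\Delta D_v:\Delta\in\mathcal D,\ \|v\|_2\le1\}$. This set is compact, and $b(K)=\max_{Z\in\mathcal Z}\langle J-K,Z\rangle$.

It is also convex, by a standard device from the theory of Schur multipliers. Given a convex combination $\sum_t\pi_tD_{v_t}\Delta_tD_{v_t}$, put
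$$v_i^2=\sum_t\pi_tv_{t,i}^2,\qquad E_t=\sqrt{\pi_t}\,D_{v_t}D_v^{-1},\qquad\Delta=\sum_tE_t\Delta_tE_t.$$
The combination equals $D_v\Delta D_v$. Since $\sum_tE_t^2\preceq I$, each matrix $M\circ\Delta=\sum_tE_t(M\circ\Delta_t)E_t$ has norm at most one. Thus $\Delta\in\mathcal D$.

The minimax theorem now gives
$$\min_K\{\lambda\|K\|+b(K)\}=\max\{\langle J,Z\rangle:Z\in\mathcal Z,\ \|Z\|_*\le\lambda\}.$$
Let $Z=D_v\Delta D_v$ attain the maximum. Put $w_i^2=v_i^2+|Z|_{ii}/\lambda$ and $\Delta'=D_w^{-1}ZD_w^{-1}$.

Then $\|w\|_2^2\le2$, and $\Delta'\in\mathcal D$ because $D_vD_w^{-1}$ is a diagonal contraction. The factorization $Z=|Z|^{1/2}\,\mathrm{sign}(Z)\,|Z|^{1/2}$ gives $\gamma_2(\Delta')\le\lambda$. Hence $\langle J,Z\rangle=w^\top\Delta'w\le2\omega(\lambda)$. ∎

Take the minimizing $K$ for $\lambda=\sigma\sqrt{u/N}$, with $\mathcal K=\mathcal D$. Theorem 1 bounds the risk by $20\,\omega(\lambda)\le20\sqrt u\,\omega(\sigma/\sqrt N)$. This proves the upper bound.

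#### B.3.2 Rare perturbations

Let $U,U'$ be disjoint sets of coordinates, with $U$ partitioned into groups $U_1,\dots,U_r$. Let $B$ be a $U\times U'$ matrix. For $\theta\in\{\pm1\}^r$, multiply the rows of $B$ in group $U_g$ by $\theta_g$. Place the result in the $U\times U'$ block of a symmetric $d\times d$ matrix that vanishes outside this block and its transpose. Call that matrix $B[\theta]$.

**Lemma 2.** *Let $q\le1/2$. Suppose zero-mean laws $Q_\theta$ satisfy*

*(i) $q\,\mathrm{Cov}(Q_\theta)=\Gamma+B[\theta]$, where $\Gamma\succeq0$ does not depend on $\theta$ and $\|\Gamma\|\le1/8$;*

*(ii) $Nq\,\mathrm{KL}(Q_\theta\|Q_{\theta'})\le1/2$ whenever $\theta,\theta'$ differ in one coordinate.*

*Then there is a zero-mean law $Q$ with $(1-q)\mathrm E_Q\|x\|_\infty^4\le1/8$ such that $P_\theta=(1-q)Q+qQ_\theta$ has covariance $\Lambda+B[\theta]$, where $\Lambda$ is diagonal and $\|\Lambda\|\le3/8$. Every estimator has risk at least $\|B\|/4$ under some $P_\theta$.*

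*Proof.* Put $F=-\mathrm{off}(\Gamma)$. It is a difference of two positive semidefinite matrices of norm at most $1/8$, so $\|F\|\le1/8$. By (F1), the entrywise sine satisfies $\|\sin(2\pi F)\|\le\sinh(\pi/4)<1$.

Draw $g\sim\mathcal N(0,I+\sin(2\pi F))$, and let $Q$ be the law of $\mathrm{sign}(g)/(2\sqrt{1-q})$. By (F2), $(1-q)\mathrm{Cov}(Q)=I/4+F$. The moment and covariance claims follow, with $\Lambda=I/4+\mathrm{diag}(\Gamma)$.

For the risk we use Assouad's method. Convexity of KL, condition (ii) and Pinsker's inequality show that neighboring laws $P_\theta^{\otimes N}$ are within total variation $1/2$. Under a uniform $\theta$, any guess of $\theta_g$ is therefore wrong with probability at least $1/4$.

Let $v$ be a top right singular vector of $B$. Let $\hat\theta_g$ be the sign of $\langle(\widehat\Sigma_{UU'}v)_{U_g},(Bv)_{U_g}\rangle$, with ties broken arbitrarily. Then
$$\|\widehat\Sigma-\Sigma\|^2\ge\sum_g\|(Bv)_{U_g}\|_2^2\,1\{\hat\theta_g\ne\theta_g\}=:\|B\|^2X.$$
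Here $0\le X\le1$ and $\mathrm EX\ge1/4$, so $\mathrm E\sqrt X\ge1/4$. ∎

#### B.3.3 Extracting a rectangle

Put $\lambda=\sigma/\sqrt N$, and let $\Delta$ attain $\omega=\omega(\lambda)$. Its diagonal entries are at most $\lambda_0=\min\{1,\lambda\}$ in absolute value.

Suppose first that $\lambda_0\ge\omega/2$. Compare the law $x=0$ with the law under which $x=\pm\sqrt{N\lambda_0}\,e_1$ with total probability $1/(2N)$, and $x=0$ otherwise. Both are admissible. Their covariances differ by $\lambda_0/2$, and their $N$-fold products are within total variation $1/2$. Thus $R(\mathcal D)\ge\lambda_0/8\ge\omega/16$.

We may therefore assume $\|\mathrm{off}(\Delta)\|\ge\omega/2$.

**Lemma 3.** *There are disjoint sets $U,U'$, numbers $0<\mu\le\lambda$ and $\alpha\ge\beta\ge2$, and a correlation matrix $G$ on $U\cup U'$ such that, with $B=\Delta_{UU'}$,*
$$\|B\|\ge\frac{c\,\omega}{\log(2k)},\qquad G_{UU'}=\frac B{16\mu},\qquad\|G_{UU}\|\le\alpha,\qquad\|G_{U'U'}\|\le\beta,\qquad\alpha\beta\le\frac4{\mu^2}.$$

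*Proof.* A uniformly random bipartition separates each pair of coordinates with probability $1/2$. Hence some bipartition has a cross block $B_1$ with $\|B_1\|\ge\omega/4$.

Let $f$ be the maximum of $y^\top B_0y'/\sqrt{d_1d_2}$ over all $d_1\times d_2$ submatrices $B_0$ of $B_1$ and all sign vectors $y,y'$. We compare $f$ with $\|B_1\|$ by a dyadic decomposition, as in Bilu & Linial (2006).

Let $w,w'$ be top unit singular vectors of $B_1$. Let $w^{(h)}$ retain the coordinates with $2^{-h-1}<|w_i|\le2^{-h}$, and define $w'^{(h)}$ likewise. A bilinear form on a product of cubes is maximized at vertices, so
$$|w^{(h)\top}B_1w'^{(h')}|\le4f\,\|w^{(h)}\|_2\|w'^{(h')}\|_2.$$
Put $\ell=\lceil\log_2(4k)\rceil$. The pairs with $|h-h'|\le\ell$ contribute at most $4(2\ell+1)f$.

For all other pairs, $|w_iw'_j|\le2^{-\ell}(w_i^2+w_j'^2)$. Each row and column has at most $k$ nonzero entries, all bounded by $\|B_1\|$. These pairs therefore contribute at most $2^{1-\ell}k\|B_1\|\le\|B_1\|/2$. It follows that $f\ge c\,\omega/\log(2k)$.

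Now let $B_0$ attain $f$, and put $\mu=\|B_0\|_*/\sqrt{d_1d_2}$. By (F1), $\mu\le\lambda$. The singular value decomposition shows that
$$G_0=\begin{pmatrix}\sqrt{d_1/d_2}\,(B_0B_0^\top)^{1/2}&B_0\\B_0^\top&\sqrt{d_2/d_1}\,(B_0^\top B_0)^{1/2}\end{pmatrix}\succeq0.$$
In each diagonal block, the average diagonal entry is $\mu$. Define $\alpha$ and $\beta$ as $2/\mu$ times the norms of these two blocks. Then $\alpha,\beta\ge2$ and $\alpha\beta=4\|B_0\|^2/\mu^2\le4/\mu^2$. By symmetry, assume $\alpha\ge\beta$.

Delete every index whose diagonal entry exceeds $16\mu$, and call the remaining sets $U,U'$. At most a fraction $1/16$ of either side is deleted. By maximality of $f$, deleting the rows lowers $y^\top B_0y'$ by at most $f\sqrt{d_1d_2}/4$. The same holds for then deleting the columns. Hence $\|B\|\ge f/2$.

Finally, divide the remaining part of $G_0$ by $16\mu$ and raise its diagonal to one. The result $G$ is a correlation matrix. Its diagonal blocks have norms at most $1+\alpha/32\le\alpha$ and $1+\beta/32\le\beta$. ∎

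#### B.3.4 The lower bound

*Rounding.* We use Krivine's (1979) rounding and keep track of the diagonal blocks. Let $c_0=\sinh^{-1}(1)$. Apply $t\mapsto\sinh(c_0t)$ entrywise to the diagonal blocks of $G$, and $t\mapsto\sin(c_0t)$ to its cross blocks.

The result has unit diagonal. It is positive semidefinite because its power series is a positive combination of odd entrywise powers of $G$, some with the sign of the cross blocks reversed.

Let $z$ be the sign vector of a Gaussian with this covariance. By (F2),
$$\mathrm E[z_Uz_{U'}^\top]=\frac{2c_0}\pi\cdot\frac B{16\mu}.$$
The function $\frac2\pi\arcsin(\sinh(c_0t))$ has no constant term, and its Taylor coefficients are nonnegative and sum to one. Thus (F1) gives
$$\|\mathrm Ez_Uz_U^\top\|\le\alpha,\qquad\|\mathrm Ez_{U'}z_{U'}^\top\|\le\beta.$$

*Paving.* Put $r=\lceil\alpha/\beta\rceil\le2\alpha/\beta$. By (F4), partition $U$ into $U_1,\dots,U_r$ so that
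$$\|\mathrm Ez_{U_g}z_{U_g}^\top\|\le(\sqrt\beta+1)^2\le4\beta\quad\text{for every }g.$$

*Hidden signs.* Put $t=\mu\beta/8$, so that $rt^2\le\alpha\beta\mu^2/32\le1/8$. Independently of $z$, draw jointly Gaussian standard variables $\xi_0,\dots,\xi_r$ such that $\xi_1,\dots,\xi_r$ are independent and $\mathrm E\xi_0\xi_g=t\theta_g$. Their covariance matrix $C_\theta$ has eigenvalues at least $1-t\sqrt r\ge1/2$.

For neighboring $\theta,\theta'$, the sum of the two KL divergences between these Gaussian laws is
$$\tfrac12\mathrm{tr}\big[(C_\theta-C_{\theta'})(C_{\theta'}^{-1}-C_\theta^{-1})\big]\le2\|C_\theta-C_{\theta'}\|_F^2=16t^2.$$

*The rare component.* Put
$$L=16\beta\sigma^2,\qquad q=\frac1{512\beta^2\sigma^2},\qquad\text{so that}\qquad qL=\frac1{32\beta},\qquad qL^2=\frac{\sigma^2}2.$$
Let $Q_\theta$ be the law of the vector that is zero outside $U\cup U'$ and has
$$x_i=\sqrt L\,\mathrm{sign}(\xi_g)\,z_i\quad(i\in U_g),\qquad x_j=\sqrt L\,\mathrm{sign}(\xi_0)\,z_j\quad(j\in U').$$
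Distinct groups within $U$ are uncorrelated. Therefore
$$q\,\mathrm{Cov}(Q_\theta)=\Gamma+c_1B[\theta],$$
where $\Gamma\succeq0$ is block diagonal, does not depend on $\theta$, and has norm at most $4\beta qL=1/8$. The multiplier is
$$c_1=\frac1{32\beta}\cdot\frac2\pi\arcsin(t)\cdot\frac{2c_0}\pi\cdot\frac1{16\mu}\in\left[\frac{c_0}{1024\pi^2},\ \frac1{4096}\right].$$
By data processing and $\mu\le\sigma/\sqrt N$,
$$Nq\,\mathrm{KL}(Q_\theta\|Q_{\theta'})\le16Nqt^2=\frac{N\mu^2}{2048\sigma^2}\le\frac12.$$
Thus Lemma 2 applies with $c_1B$.

*Admissibility.* The resulting laws have $\mathrm E\|x\|_\infty^4\le1/8+qL^2\le\sigma^2$, so Assumption 2 holds. For $M\in\mathcal M$, the cross block of $M\circ B[\theta]$ is a submatrix of $M\circ\Delta$ with some rows negated. Hence
$$\|M\circ(\Lambda+c_1B[\theta])\|\le3/8+c_1\le1,$$
and each covariance lies in $\mathcal D$.

Lemmas 2 and 3 now give $R(\mathcal D)\ge c_1\|B\|/4\ge c\,\omega/\log(2k)$. ∎

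### B.4 PROOF OF COROLLARY 1For the upper bound, use either the zero estimator or Theorem 1 with the matrix attaining $\kappa(S)$.

For the lower bound, note that $\kappa(S)$ is the spectral distance from $J$ to the symmetric matrices vanishing on $S$. By duality, some symmetric $Z$ supported on $S$ has $\|Z\|_*=1$ and $\langle J,Z\rangle=\kappa(S)$.

Put $w_i^2=|Z|_{ii}$ and $\Delta=D_w^{-1}ZD_w^{-1}$. As in Lemma 1, $\gamma_2(\Delta)\le1$ and $\|\Delta\|\ge w^\top\Delta w=\kappa(S)$. Rescaling $\Delta$ gives $\omega(\lambda)\ge\min\{1,\lambda\kappa(S)\}$. Apply Theorem 2. ∎

### B.5 PROOF OF COROLLARY 2

Either moment assumption gives $\mathrm E(x_ix_j)^2\le\sigma^2$. Apply the truncation and averaging argument of Section B.2 to each scalar $x_ix_j$, with $u=\log(2d^3)$.

By a union bound, with probability at least $1-1/d$, every agent estimates every entry within $5\sigma\sqrt{u/N}$. Retaining the diagonal and the entries whose magnitude exceeds this level recovers $S$.

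On that event, the subsequent run of Algorithm 1 coincides with the run that is given $S$. A union bound with Theorem 1 finishes the proof. ∎

### B.6 PROOF OF THEOREM 3

Part (a) is Theorem 1 applied to the matrix (1).

For part (b), choose a bipartition $U,U'$ with $\|A_{UU'}\|\ge k/2$, as in Lemma 3. Use singleton groups, and put
$$q=\frac1{2k^2},\qquad t=\frac12\sqrt{k^3/N}\le\frac12.$$
For each $i\in U$, independently draw $\eta_i\sim\mathrm{Bernoulli}(1/k)$, a uniform sign $z_i$, and a sign $\varepsilon_i$ with mean $t\theta_i$. Let $Q_\theta$ be the law of
$$x_i=\frac{k^{3/4}}2\,\eta_iz_i\varepsilon_i\quad(i\in U),\qquad x_j=\frac{\sqrt k}2\sum_{i\in U}A_{ij}\eta_iz_i\quad(j\in U').$$

The last sum has fourth moment at most $1+3=4$. Hence every coordinate satisfies $q\,\mathrm Ex_j^4\le1/8$.

The diagonal blocks of $q\,\mathrm{Cov}(Q_\theta)$ are $I/(8k^{3/2})$ and $A_{UU'}^\top A_{UU'}/(8k^2)$. Both have norm at most $1/8$. The cross part is $B[\theta]$, where
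$$B=\frac{t\,k^{-7/4}}8A_{UU'}=\frac{k^{-1/4}}{16\sqrt N}A_{UU'}.$$

The sign $\varepsilon_i$ affects $x$ only when $\eta_i=1$. For neighboring $\theta,\theta'$, therefore,
$$Nq\,\mathrm{KL}(Q_\theta\|Q_{\theta'})\le\frac{Nq}k\,t\log\frac{1+t}{1-t}\le\frac{4Nqt^2}k=\frac12.$$

Lemma 2 yields laws with marginal fourth moments at most $1/4$. Their covariances are supported on $S$ and have norm at most $3/8+1/16<1$. The risk under one of them is at least $\|B\|/4\ge k^{3/4}/(128\sqrt N)$. ∎

## C DISCUSSION

**Logarithmic factors.** The bounds in Theorem 2 differ by a factor of order $\log(2k)\sqrt{\log(2d)}$. We do not determine the exact logarithmic dependence.

**Marginal moments on general supports.** The lower bound of Theorem 2 remains valid under marginal fourth moments, but Theorem 3 shows that it is not always sharp there. We do not characterize that rate for all supports, or for expanders with $N<k^3$.

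**Unbounded spectrum.** Theorem 1 needs no spectral bound. The rate $\sigma\kappa(S)/\sqrt N$ therefore also holds, up to logarithms, without the condition $\|\Sigma\|\le1$ whenever $\sigma\kappa(S)\le\sqrt N$. We leave smaller sample sizes open in that larger class.
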